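# Muckenhoupt weights and uniform convergence of the empirical spectral distribution function

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ be a linear process whose iid innovations have a finite fourth moment and whose power transfer function $w$ satisfies $1/w\in\mathscr L^2$. The Gaussian limit of the empirical spectral distribution function is defined at every $f$ with $fw\in\mathscr L^2$. We ask for which $w$ the central limit theorem holds on this entire space. It holds, uniformly over each class with integrable metric entropy, if and only if $w$ satisfies Muckenhoupt's condition $A_{3/2}$ and the squared Fourier coefficients of $\ln w$ have tail sums $O(1/n)$. This covers fractional ARIMA processes with $-1/4<d<1/2$. For centring at the mean, $A_{3/2}$ alone is necessary and sufficient. Under $A_{3/2}$, the uniform strong law over totally bounded classes needs only a moment of order $p>8/3$, and in this generality the number $8/3$ cannot be lowered.

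*Keywords:* Linear process; Periodogram; Long memory; Muckenhoupt weight; Cepstrum; Uniform central limit theorem; Uniform law of large numbers

*AMS classifications:* Primary 62M15; secondary 60F17, 60F15, 42B25

## 1. Introduction

Consider the linear process
$$X_t=\sum_{j\in\mathbb Z}c_jZ_{t-j},\qquad t\in\mathbb Z,\tag{1.1}$$
driven by iid variables $Z_t$ with mean $0$ and variance $1$. The coefficients are real, square summable and not all zero. Put $C(x)=\sum_jc_je^{-ijx}$ and $w=|C|^2$. We regard $\Pi=[-\pi,\pi]$ as a circle and integrate with respect to *normalised* Lebesgue measure. The periodogram, the empirical spectral distribution function and its target are
$$I_{n,X}(x)=\frac1n\Big|\sum_{t=1}^nX_te^{-itx}\Big|^2,\qquad J_{n,X}(f)=\int fI_{n,X},\qquad J_C(f)=\int fw .$$
If $EZ_1^4<\infty$, the expected limit of $\sqrt n(J_{n,X}-J_C)$ is
$$G_C(f)=(\operatorname{var}Z_1^2)^{1/2}G_0\,a_0(fw)+2\sum_{t\ge1}G_t\,a_t(fw),$$
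where $a_t(g)=\int g(x)\cos tx$ and the $G_t$ are iid standard normal. Its natural index space is $\mathscr L^2(\Pi,C)=\{f:fw\in\mathscr L^2\}$.

Uniform central limit theorems (CLTs) for $J_{n,X}$ begin with Dahlhaus (1988). Mikosch and Norvaiša (1997) obtained one under four moments, for classes $\mathscr F\subset\mathscr L^2(\Pi,C)$ with integrable metric entropy. They imposed two further hypotheses: $\mathscr F$ is bounded in unweighted $\mathscr L^2$, and the filter is one-sided with $\sum_jc_j^2j^{3/2+\varepsilon}<\infty$. The latter excludes long memory. Later uniform results treat weakly dependent, locally stationary and state space models (Bardet et al., 2008; Dahlhaus and Polonik, 2009; Fasen-Hartmann and Mayer, 2022). Under long memory, Kokoszka and Mikosch (1997) studied the class $\{1_{[0,\lambda]}/w\}$.

For a single $f$ and centring at the mean, sufficient conditions were given by Fox and Taqqu (1987), Avram (1988), Giraitis and Surgailis (1990) and Ginovyan and Sahakyan (2005). The last paper also shows that $fw\in\mathscr L^2$ is not sufficient. Ginovyan and Taqqu (2021) survey this theory, and Ben Hariz et al. (2026) give rates for regularly varying spectra.

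Here we ask: *for which filters does the CLT hold on all of $\mathscr L^2(\Pi,C)$, with neither of the two extra hypotheses?* The question presupposes $1/w\in\mathscr L^2$, since otherwise the space contains non-integrable functions. Under four moments, the answer is that the following two conditions are together necessary and sufficient:
$$\sup_{I\text{ arc}}\Big(\frac1{|I|}\int_Iw\Big)\Big(\frac1{|I|}\int_Iw^{-2}\Big)^{1/2}<\infty,\qquad \sum_{k\ge n}a_k(\ln w)^2=O(1/n).$$
The first is the condition $A_{3/2}$ of Muckenhoupt (1972) and governs the fluctuations. The second governs the bias. We know of no earlier characterisation of this kind. We also find the critical moment for the uniform strong law of large numbers (SLLN) in the class of $A_{3/2}$ filters.

The main tool is a weighted bound for the Dirichlet kernel in the Schatten class $S_4$. Four moments suffice for chaining because $\mathscr L^4$ has type 2. The bias is treated by a stopping-time argument of John–Nirenberg type.

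Section 2 fixes notation and Section 3 states the results. Section 4 contains the tools, and Sections 5–7 the proofs.

## 2. Notation and assumptions

For an arc $I$ let $|I|$ be its normalised measure, $u(I)=\int_Iu$ and $\langle u\rangle_I=u(I)/|I|$.

A *weight* is an even measurable function $v$ with $0<v<\infty$ a.e. and $1/v\in\mathscr L^2$. Put
$$\mu=v^{-2},\qquad \|f\|_v=\|fv\|_2,\qquad \|g\|_{q,\mu}=\Big(\int|g|^q\mu\Big)^{1/q}.$$
Let $\mathscr L^2_v$ be the space of real $f$ with $\|f\|_v<\infty$. Then $\|f\|_1\le\|1/v\|_2\|f\|_v$, and $\mathscr L^2_w=\mathscr L^2(\Pi,C)$. Define
$$[w,v]=\sup_I\langle w\rangle_I\langle\mu\rangle_I^{1/2}.$$
Thus $v\in A_{3/2}$ means $[v,v]<\infty$. By Lebesgue's differentiation theorem, $w\le[w,v]\,v$ a.e.

For $\mathscr F\subset\mathscr L^2_v$, let $\mathscr C_u(\mathscr F)$ be the space of bounded, uniformly continuous functions on $(\mathscr F,\|\cdot\|_v)$, with supremum norm $\|\cdot\|_{\mathscr F}$. With $N$ denoting covering numbers, the entropy condition is
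$$\int_0^1\ln N(\varepsilon,\mathscr F,\|\cdot\|_v)\,d\varepsilon<\infty.\tag{2.1}$$

Let $e_s(x)=e^{-isx}$ and $D_n=\sum_{t=1}^ne_t$. Write $P_n$ for convolution with $D_n$, and $\sigma_n$ for convolution with the Fejér kernel $|D_n|^2/n$. Then $EI_{n,X}=\sigma_nw$, and
$$S_n:=\sum_{t=1}^nX_te_t=\sum_{s\in\mathbb Z}Z_s\phi_s,\qquad \phi_s=\sum_{t=1}^nc_{t-s}e_t=P_n(Ce_s).$$
For fixed $n$ we have $\sum_s\|\phi_s\|_\infty^2<\infty$. This justifies passing from finite to infinite sums below.

Replacing $f$ by its even part changes none of our processes and does not increase $\|f\|_v$. We therefore take $f$ even in all estimates. Then
$$nJ_{n,X}(f)=\sum_{s,t}B_{st}Z_sZ_t,\qquad B_{st}=\int f\phi_s\bar\phi_t .$$
The matrix $B_n(f)=(B_{st})$ is real and symmetric, has rank at most $n$, and represents the form $h\mapsto\int f|P_n(Ch)|^2$ on $\mathscr L^2$. If $EZ_1^4<\infty$, then
$$\operatorname{var}\Big(\sum_{s,t}B_{st}Z_sZ_t\Big)=\operatorname{var}(Z_1^2)\sum_sB_{ss}^2+2\sum_{s\ne t}B_{st}^2.\tag{2.2}$$

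Let $\mathscr D_0=\{\Pi\}$. For $k\ge1$ let $\mathscr D_k$ consist of the half-open arcs of measure $2^{-k}$ with end points in $\pi2^{-k}\mathbb Z$. This family is the union of two partitions of $\Pi$, and any two points at distance at most $\pi2^{-k}$ lie in a common member. Put $k_n=\lceil\log_2n\rceil$. Since $|D_n(x)|\le\min(n,\pi/|x|)$, for $q>0$ we have
$$|D_n(x-y)|^q\le2^q\sum_{k=0}^{k_n}2^{kq}\sum_{I\in\mathscr D_k}1_I(x)1_I(y).\tag{2.3}$$
Write $H_ku=\sum_{I\in\mathscr D_k}\langle u\rangle_I1_I$. For integrable $u$, $H_ku\to2u$ a.e. and in $\mathscr L^1$.

Positive constants $c$ may depend on the filter, the weight and the law of $Z_1$, but not on $n$, $f$ or an arc.

## 3. Main results

The case $\kappa=0$ of the first theorem answers the question of the introduction.

**Theorem 3.1** (Central limit theorem). *Let $X$ be given by (1.1) with $EZ_1^4<\infty$. Let $v=\kappa+w$ for a constant $\kappa\ge0$, and assume $1/v\in\mathscr L^2$. The following are equivalent.*

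(a) *$v\in A_{3/2}$ and*
$$\sum_{k\ge n}a_k(\ln v)^2=O(1/n).\tag{3.1}$$

(b) *For every $\mathscr F\subset\mathscr L^2_v$ satisfying (2.1), $\sqrt n(J_{n,X}-J_C)\xrightarrow{d}G_C$ in $\mathscr C_u(\mathscr F)$.*

(c) *For every $f\in\mathscr L^2_v$, the sequence $\sqrt n(J_{n,X}(f)-J_C(f))$ is tight.*

**Remarks.** (1) By Parseval's formula, (3.1) is equivalent to
$$\|b(\cdot+h)-b\|_2^2\le c|h|,\qquad b=\ln v.\tag{3.2}$$
It also implies $\|\sigma_nb-b\|_2^2\le c/n$.

(2) Let $w(x)=g(x)\prod_{j=1}^r|e^{ix}-e^{i\lambda_j}|^{-2d_j}$, where the $\lambda_j$ are distinct points of the circle, $-1/4<d_j<1/2$, and $\ln g$ has bounded variation. Then $w\in A_{3/2}$ and $a_k(\ln w)=O(1/k)$, so (a) holds with $\kappa=0$. This covers fractional ARIMA processes, cyclical long memory and spectra with jumps. For fractional ARIMA with $d\ne0$, the sum in (3.1) has exact order $1/n$.

(3) Neither condition in (a) implies the other. If $\ln w=\sum_kk^{-2}\cos2^kx$, only the first holds. If $w=|x|^{1/2}\ln^2(10/|x|)$, then $1/w\in\mathscr L^2$ and only the second holds.

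(4) The summability condition of Mikosch and Norvaiša makes $C$ continuous with $\|C(\cdot+h)-C\|_2^2\le c|h|$. If $C$ has no zeros, (a) follows with $\kappa=0$, and Theorem 3.1 contains their CLT. If $C$ has zeros, (a) holds with $\kappa=1$. Entropy is then measured in unweighted $\mathscr L^2$, which asks more of $\mathscr F$ than they do.

(5) Both conditions have classical relatives. The weaker condition $A_2$ describes a positive angle between past and future (Hunt et al., 1973). The stronger condition $\sum_kk\,a_k(\ln w)^2<\infty$ appears in the description of absolutely regular Gaussian sequences (Ibragimov and Rozanov, 1978).

With centring at the mean no smoothness is needed, and the weight can be arbitrary.

**Theorem 3.2** (Centring at the mean). *Let $X$ be given by (1.1) with $EZ_1^4<\infty$, and let $v$ be a weight. The following are equivalent.*

(a) *$[w,v]<\infty$.*

(b) *$\mathscr L^2_v\subset\mathscr L^2(\Pi,C)$, and for every $\mathscr F\subset\mathscr L^2_v$ satisfying (2.1), $\sqrt n(J_{n,X}-EJ_{n,X})\xrightarrow{d}G_C$ in $\mathscr C_u(\mathscr F)$.*

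(c) *For every $f\in\mathscr L^2_v$ there are constants $m_n$ such that $\sqrt n(J_{n,X}(f)-m_n)$ is tight.*

The maximal function $Mw(x)=\sup_{I\ni x}\langle w\rangle_I$ is a weight, and $[w,Mw]\le1$. Using it as a second weight, as in Fefferman and Stein (1971), gives a result for every filter.

**Corollary 3.3.** *Let $X$ be any process (1.1) with $EZ_1^4<\infty$. If $\mathscr F\subset\mathscr L^2_{Mw}$ satisfies (2.1) with $v=Mw$, then $\sqrt n(J_{n,X}-EJ_{n,X})\xrightarrow{d}G_C$ in $\mathscr C_u(\mathscr F)$.*

**Remark.** (6) For one function the condition reads $f\cdot Mw\in\mathscr L^2$. It contains Avram's condition $w\in\mathscr L^p$, $f\in\mathscr L^q$, $1/p+1/q\le1/2$. It also contains the Fox–Taqqu type condition $w\le c|x|^{-\alpha}$, $|f|\le c|x|^{-\beta}$, $\alpha+\beta<1/2$, in the range $0\le\alpha<1$.

**Theorem 3.4** (Strong law of large numbers).

(A) *Let $X$ be given by (1.1) with $E|Z_1|^p<\infty$ for some $p>8/3$. Let $v$ be a weight with $[w,v]<\infty$. Then, almost surely, $\|J_{n,X}-J_C\|_{\mathscr F}\to0$ for every totally bounded $\mathscr F\subset\mathscr L^2_v$.*

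(B) *There exist a one-sided filter with $C$ continuous and $|C-1|\le1/2$, symmetric innovations with all moments of order $p<8/3$, and a totally bounded $\mathscr F\subset\mathscr L^2$, such that $\|J_{n,X}-J_C\|_{\mathscr F}$ is not bounded in probability.*

**Remark.** (7) Mikosch and Norvaiša proved their SLLN under four moments and suggested that two should suffice. The filter in (B) violates their summability condition, so (B) does not refute that suggestion. We do not decide the case $p=8/3$.

## 4. Tools

We begin with three known results. Part (A) is due to Pisier (1983), part (B) to Mastroianni and Totik (2000), and part (C) to Einmahl and Li (2008).

**Lemma 4.1.** (A) *Let $Y$ be a process on a finite pseudometric space $(T,d)$ of diameter $D$. If $\|Y(f)-Y(g)\|_\psi\le d(f,g)$ for the Orlicz norm given by $\psi(x)=e^x-1$, then*
$$E\max_{f,g}|Y(f)-Y(g)|\le8\int_0^D\ln(1+N(\varepsilon,T,d))\,d\varepsilon .$$

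(B) *Let $\mu$ be a doubling density on $\Pi$ and $\mu_n(x)=\langle\mu\rangle_{[x-1/n,x+1/n]}$. Every trigonometric polynomial $T$ of degree at most $n$ satisfies*
$$\int|T|^2\mu_n\le c\int|T|^2\mu,\qquad\int|T'|^2\mu\le cn^2\int|T|^2\mu.$$

(C) *Let $S$ be a finite sum of independent centred vectors $Y_s$ in a separable Banach space. Let $p>2$ and $\Lambda=\sup_{\|\ell\|\le1}\sum_sE\ell(Y_s)^2$, the supremum being over linear functionals. Then for $t>0$,*
$$P(\|S\|\ge2E\|S\|+t)\le e^{-t^2/(3\Lambda)}+c_pt^{-p}\sum_sE\|Y_s\|^p .$$

For integrable $g,u\ge0$, let $T_n(g,u)$ be the operator on $\mathscr L^2$ with kernel $g(x)^{1/2}D_n(x-y)u(y)^{1/2}$. Put
$$\Lambda_k(g,u)=\sum_{I\in\mathscr D_k}|I|\langle g\rangle_I^2\langle u\rangle_I^2 .$$
For $C_1,C_2\in\mathscr L^2$, let $B_n(f;C_1,C_2)$ be the matrix with entries $\int fP_n(C_1e_s)\overline{P_n(C_2e_t)}$. Factor $f=|f|^{1/2}\operatorname{sgn}(f)|f|^{1/2}$. Hölder's inequality for Schatten norms then bounds the Hilbert–Schmidt norm:
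$$\|B_n(f;C_1,C_2)\|_{HS}\le\|T_n(|f|,|C_1|^2)\|_{S_4}\,\|T_n(|f|,|C_2|^2)\|_{S_4}.\tag{4.1}$$

**Lemma 4.2.** *We have*
$$\|T_n(g,u)\|_{S_4}\le4\sum_{k=0}^{k_n}2^{k/4}\Lambda_k(g,u)^{1/4}.\tag{4.2}$$
*If $[w,v]<\infty$, then*
$$\|B_n(f)\|_{HS}\le c\sqrt n\,\|f\|_v.\tag{4.3}$$

**Proof.** An operator with kernel $T$ satisfies
$$\|T\|_{S_4}^4=\iint\Big|\int\overline{T(x,y)}\,T(x,y')\,dx\Big|^2dy\,dy'.$$
This cannot decrease when $T$ is replaced by a majorant of $|T|$. Apply (2.3) with $q=1$ and the triangle inequality. For each of the at most two partitions in $\mathscr D_k$, the kernel $\sum_I(g^{1/2}1_I)(x)(u^{1/2}1_I)(y)$ has singular values $(g(I)u(I))^{1/2}$. Their fourth powers sum to at most $2^{-3k}\Lambda_k(g,u)$. This proves (4.2).

By the Cauchy–Schwarz inequality,
$$\langle|f|\rangle_I^2\langle w\rangle_I^2\le\langle f^2v^2\rangle_I\langle\mu\rangle_I\langle w\rangle_I^2\le[w,v]^2\langle f^2v^2\rangle_I.\tag{4.4}$$
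Hence $\Lambda_k(|f|,w)\le2[w,v]^2\|f\|_v^2$, and (4.3) follows from (4.1) and (4.2). □

**Lemma 4.3.** *Assume $[w,v]<\infty$. The map $\Phi z=\sum_sz_s\phi_s$ from real $\ell^2$ to $\mathscr L^4(\mu)$ satisfies $\|\Phi\|^2\le c\sqrt n$. Moreover,*
$$\sum_s\|\phi_s\|_{4,\mu}^p\le cn^{2-p/4},\qquad2\le p\le4.\tag{4.5}$$

**Proof.** By duality and (4.3),
$$\|\Phi z\|_{4,\mu}^2=\sup_{\|f\|_v\le1}\int f|\Phi z|^2=\sup_{\|f\|_v\le1}z^\top B_n(f)z\le c\sqrt n\,|z|^2.$$
Let $Q$ be the orthogonal projection onto $(\ker\Phi)^\perp$. It has rank at most $n$, and $\Phi=\Phi Q$. Therefore $\sum_s\|\phi_s\|_{4,\mu}^2\le\|\Phi\|^2\|Q\|_{HS}^2\le cn^{3/2}$, which is (4.5) for $p=2$.

For fixed $x$, the numbers $\phi_s(x)$ are the Fourier coefficients of $D_n(x-\cdot)C$. The Hausdorff–Young inequality, (2.3) with $q=4/3$, and Jensen's inequality give
$$\sum_s|\phi_s|^4\le c\Big(\sum_{k\le k_n}2^{k/3}H_k(w^{2/3})\Big)^3\le cn^{2/3}\sum_{k\le k_n}2^{k/3}\sum_{I\in\mathscr D_k}\langle w\rangle_I^21_I .$$
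The integral of the inner sum against $\mu$ is at most $2[w,v]^2$. This proves (4.5) for $p=4$. Hölder's inequality gives the intermediate values. □

The next lemma is a form of Bartlett's decomposition that needs no rate of decay of $(c_j)$.

**Lemma 4.4.** *If $[w,v]<\infty$ and $f\in\mathscr L^2_v$ is even, then $\|B_n(f)-B_n(fw;1,1)\|_{HS}=o(\sqrt n)$.*

**Proof.** Call a pair of non-negative functions $(g,u)$ *good* if both are bounded, or if $g\in\mathscr L^2_v$ and $u\le w$. For a good pair, the functions $\sum_{I\in\mathscr D_k}\langle g\rangle_I^2\langle u\rangle_I^21_I$ converge a.e. to $2g^2u^2$. They are either uniformly bounded or, by (4.4), dominated by the $\mathscr L^1$-convergent sequence $cH_k(g^2v^2)$. Thus $\Lambda_k(g,u)\to2\|gu\|_2^2$. By (4.1) and (4.2),
$$\limsup_nn^{-1/2}\|B_n(f;C_1,C_2)\|_{HS}\le c\,\big\|f|C_1|^2\big\|_2^{1/2}\big\|f|C_2|^2\big\|_2^{1/2}\tag{4.6}$$
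with an absolute constant, whenever both pairs $(|f|,|C_i|^2)$ are good. Parseval's formula also gives
$$\|B_n(g;1,1)\|_{HS}\le\sqrt n\,\|g\|_2.\tag{4.7}$$

Put
$$\delta(f,C)=\limsup_nn^{-1/2}\|B_n(f;C,C)-B_n(f|C|^2;1,1)\|_{HS}.$$
If $f$ and $C$ are trigonometric polynomials, the two matrices have bounded entries and differ in a bounded number of places. So $\delta(f,C)=0$. In general,
$$B_n(f;C,C)-B_n(\tilde f;\tilde C,\tilde C)=B_n(f-\tilde f;C,C)+B_n(\tilde f;C-\tilde C,C)+B_n(\tilde f;\tilde C,C-\tilde C).$$

For bounded $f$ and $C$, let $\tilde f,\tilde C$ run through their Fejér means. All pairs that occur are good, so (4.6), (4.7) and dominated convergence give $\delta(f,C)=0$.

For $f$ and $C$ as in the lemma, take $\tilde f=f1_{\{|f|\le L\}}$ and $\tilde C=C1_{\{|C|\le L\}}$. The pairs are again good. Since $fw\in\mathscr L^2$, the same argument applies as $L\to\infty$. □

## 5. Proof of Theorem 3.2

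Write $\nu_n=\sqrt n(J_{n,X}-EJ_{n,X})=n^{-1/2}(U+V)$, where
$$U=\sum_{s\ne t}B_{st}Z_sZ_t,\qquad V=\sum_sB_{ss}(Z_s^2-1).$$
Let $Z'$ be an independent copy of $Z$, and let $(\varepsilon_s)$ be a Rademacher sequence independent of both. Put
$$\tilde U=\sum_{s\ne t}B_{st}\varepsilon_s\varepsilon_t(Z_s-Z_s')(Z_t-Z_t'),\qquad\tilde V=\sum_sB_{ss}\varepsilon_s(Z_s^2-Z_s'^2).$$
By Jensen's inequality and symmetry, the mean of a convex function of $U$ is at most that of $\tilde U$, and likewise for $V$ and $\tilde V$.

**Lemma 5.1.** *Assume $[w,v]<\infty$ and (2.1). Let $\mathscr F_\delta=\{f-g:f,g\in\mathscr F,\ \|f-g\|_v<\delta\}$. Then $\sup_nE\|\nu_n\|_{\mathscr F_\delta}\to0$ as $\delta\to0$.*

**Proof.** Put $W_s=(|Z_s|+|Z_s'|)^2$. Given $Z$ and $Z'$, the variables $\tilde U(f)$ and $\tilde V(f)$ are Rademacher chaoses of order at most two. By Bonami's inequality, their conditional $\psi$-norms are at most $c\,\Sigma(f)^{1/2}$, where
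$$\Sigma(f)=\sum_{s,t}B_{st}^2W_sW_t=\iint f(x)f(y)\Big|\sum_sW_s\phi_s(x)\overline{\phi_s(y)}\Big|^2 .$$
Let $\Delta(x,y)=\sum_s(W_s-EW_s)\phi_s(x)\overline{\phi_s(y)}$. By (4.3) and the Cauchy–Schwarz inequality,
$$\Sigma(f)\le c\|B_n(|f|)\|_{HS}^2+2\iint|f(x)f(y)|\,|\Delta(x,y)|^2\le c\big(n+\|\Delta\|_{\mathscr L^4(\mu\otimes\mu)}^2\big)\|f\|_v^2 .$$
The random factor does not depend on $f$. Since $\mathscr L^4(\mu\otimes\mu)$ has type 2, (4.5) yields
$$E\|\Delta\|_{\mathscr L^4(\mu\otimes\mu)}^2\le c\operatorname{var}(W_1)\sum_s\|\phi_s\|_{4,\mu}^4\le cn .$$

Every subset of $\mathscr F_\delta$ has $\varepsilon$-covering number at most $N(\varepsilon/4,\mathscr F,\|\cdot\|_v)^2$. Apply Lemma 4.1(A) conditionally, on finite subsets containing $0$, and take expectations. As $\nu_n$ has continuous paths and $\mathscr F_\delta$ is separable, we get
$$E\|\nu_n\|_{\mathscr F_\delta}\le c\int_0^{2\delta}\ln\big(1+N(\varepsilon/4,\mathscr F,\|\cdot\|_v)^2\big)\,d\varepsilon .\qquad\square$$

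**Lemma 5.2.** *Under condition (c), $\sum_{s\ne t}B_{st}^2\le cn\|f\|_v^2$ for all $n$ and all even $f\in\mathscr L^2_v$.*

**Proof.** We first compare the first two absolute moments of $Q=U+V$. Replace each $Z_s$ by $Z_s'$ independently with probability $1/2$. The new form has the law of $Q$, and its conditional mean given $Z$ is $U/4+V/2$. Hence $E|U/4+V/2|\le E|Q|$, and so
$$E|U|+E|V|\le11\,E|Q|.$$

The Bonami and Minkowski inequalities give $EU^4\le E\tilde U^4\le c(EU^2)^2$. Hence $EU^2\le c(E|U|)^2$. The Marcinkiewicz–Zygmund and Jensen inequalities give
$$E|Z_1^2-1|\,\Big(\sum_sB_{ss}^2\Big)^{1/2}\le cE|V|.$$
Hence $EV^2\le c(E|V|)^2$; this is trivial if $Z_1^2=1$ a.s. Altogether, $EQ^2\le c(E|Q|)^2$.

Let $Q'$ be an independent copy of $Q$. Since $E|Q-Q'|\ge E|Q|$, the Paley–Zygmund inequality provides $\eta>0$, depending only on the law of $Z_1$, such that
$$P\big(|Q-Q'|\ge\eta(EQ^2)^{1/2}\big)\ge\eta .$$
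By (c), $n^{-1/2}(Q-Q')$ is tight for each $f$. Thus $EQ^2=O(n)$. By (2.2), the continuous seminorms $f\mapsto(n^{-1}\sum_{s\ne t}B_{st}^2)^{1/2}$ are pointwise bounded on the even subspace of $\mathscr L^2_v$. The uniform boundedness principle completes the proof. □

**Proof of Theorem 3.2.** (a)⇒(b). The inclusion follows from $w\le[w,v]v$. By Lemma 4.4 and (2.2),
$$\nu_n(f)-\sqrt n\Big(J_{n,Z}(fw)-\int fw\Big)\to0$$
in mean square. Since $fw\in\mathscr L^2$, the second term converges in law to $G_C(f)$. This is the CLT for iid noise with four moments and one square-integrable function (Mikosch and Norvaiša, 1997, Lemma 5.3). By linearity, the finite-dimensional distributions converge. Lemma 5.1 gives asymptotic equicontinuity on the totally bounded set $\mathscr F$, and (b) follows.

(b)⇒(c) is immediate.

(c)⇒(a). Since $w$ and $\mu$ are integrable, we need only consider arcs $I$ of length $\ell=2\pi|I|\le1/8$. Take $n=\lfloor1/\ell\rfloor$ and $f=\mu1_{I\cup(-I)}$. Then $\|f\|_v^2=\|f\|_1\le2\mu(I)$.

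We first bound the diagonal of $B_n(f)$. As $\max(|\cos x|,|\cos2x|)\ge1/2$, there is $k\in\{1,2\}$ such that $\cos kx$ has constant sign and modulus at least $1/4$ on $I\cup(-I)$. From $e^{isx}\phi_s(x)=\sum_{j=1-s}^{n-s}c_je^{-ijx}$ we obtain
$$|e^{ikx}\phi_{s+k}(x)-\phi_s(x)|\le r_s:=|c_{-s}|+|c_{-s-1}|+|c_{n-s}|+|c_{n-s-1}| .$$
It follows that $B_{ss}/4\le|B_{s,s+k}|+r_s(\|f\|_1B_{ss})^{1/2}$, and therefore
$$B_{ss}\le8|B_{s,s+k}|+16r_s^2\|f\|_1 .$$
Since $\sum_sr_s^4\le c$ and $\mu(I)\le c$, Lemma 5.2 gives $\|B_n(f)\|_{HS}^2\le cn\mu(I)$.

Now evaluate the form $\int f|P_n(Ch)|^2$ at $h=\bar C1_I$, for which $\|h\|_2^2=w(I)$. For $x,y\in I$ we have $\operatorname{Re}D_n(x-y)\ge n/2$. Hence
$$\tfrac14n^2w(I)^2\mu(I)\le\|B_n(f)\|_{HS}\,w(I)\le c\,(n\mu(I))^{1/2}w(I).$$
Thus $n^{3/2}w(I)\mu(I)^{1/2}\le c$. Since $n\asymp1/|I|$, this is (a). □

## 6. Proof of Theorem 3.1

Let $v=\kappa+w$, $b=\ln v$ and $\beta_n=\sigma_nv/v-1$. Both $b$ and $\beta_n$ belong to $\mathscr L^2$, and
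$$EJ_{n,X}(f)-J_C(f)=\int fv\,\beta_n.\tag{6.1}$$

**Proposition 6.1.** *If $v\in A_{3/2}$, the following are equivalent:*

(i) *$\|\beta_n\|_2=O(n^{-1/2})$;*

(ii) *condition (3.1);*

(iii) *$\sqrt n\beta_n\to0$ weakly in $\mathscr L^2$.*

We need a local estimate. Put $\Psi(u)=e^u-1-u\ge0$. For an arc $I$, put $b^I=b-\langle b\rangle_I$ and $V_I=\langle(b^I)^2\rangle_I$.

**Lemma 6.2.** *If $v\in A_{3/2}$, then for every arc $I$ and every $\theta\in\{1,-1,-2\}$,*
$$V_I\le c,\qquad1\le\langle e^{\theta b^I}\rangle_I\le1+cV_I .$$

**Proof.** Jensen's inequality gives the lower bound. Since $\langle e^{b^I}\rangle_I\langle e^{-2b^I}\rangle_I^{1/2}\le[v,v]$, all three averages are at most $[v,v]^2$. In particular $V_I\le c$.

Bisect $I$ repeatedly, and select the maximal subarcs $I'$ so obtained for which $|\langle b^I\rangle_{I'}|>1$. They are disjoint, and
$$\sum|I'|\le\sum\int_{I'}(b^I)^2\le|I|V_I .$$
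The parent $I''$ of a selected arc satisfies $|\langle b^I\rangle_{I''}|\le1$. Hence $|\langle b^I\rangle_{I'}|\le1+2V_{I''}^{1/2}\le c$. The first paragraph, applied to $I'$, now gives $\langle\Psi(\theta b^I)\rangle_{I'}\le c$.

Outside the selected arcs, $|b^I|\le1$ a.e. on $I$, so $\Psi(\theta b^I)\le c(b^I)^2$ there. Adding the two contributions gives
$$\langle e^{\theta b^I}\rangle_I-1=\langle\Psi(\theta b^I)\rangle_I\le cV_I.\qquad\square$$

**Proof of Proposition 6.1.** (ii)⇒(iii). Write $\beta_n=(\sigma_nb-b)+R_n$, where
$$R_n(x)=\frac1n\int|D_n(x-y)|^2\,\Psi(b(y)-b(x))\,dy .$$
By (2.3) with $q=2$,
$$0\le R_n\le\frac4n\sum_{k\le k_n}2^k\sum_{I\in\mathscr D_k}\rho_I1_I,\qquad\rho_I=\alpha_Ie^{-b^I}-1+b^I,\quad\alpha_I=\langle e^{b^I}\rangle_I .$$
Lemma 6.2 gives $\langle\rho_I\rangle_I\le cV_I$. Expanding the square, it also gives
$$\langle(\alpha_Ie^{-b^I}-1)^2\rangle_I\le(1+cV_I)^3-1\le cV_I,$$
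so $\langle\rho_I^2\rangle_I\le cV_I$. By (3.2),
$$\sum_{I\in\mathscr D_k}|I|V_I=2^{k-1}\sum_{I\in\mathscr D_k}\iint_{I\times I}(b(x)-b(y))^2\le c2^{-k}.$$
Consequently
$$\|R_n\|_2\le\frac cn\sum_{k\le k_n}2^{k/2}\le cn^{-1/2},\qquad\|R_n\|_1\le\frac{c(k_n+1)}n .$$
Together with Remark 1, this shows that $\sqrt n\beta_n$ is bounded in $\mathscr L^2$. Each fixed Fourier coefficient of $\sigma_nb-b$ is $O(1/n)$. So every Fourier coefficient of $\sqrt n\beta_n$ tends to zero, which proves (iii).

(iii)⇒(i). Weakly convergent sequences are bounded.

(i)⇒(ii). Hölder's inequality gives $|I|^3\le v(I)^2\mu(I)$. Hence, for arcs $I\subset I'$,
$$\Big(\frac{v(I')}{v(I)}\Big)^2\frac{\mu(I')}{\mu(I)}\le[v,v]^2\Big(\frac{|I'|}{|I|}\Big)^3 .$$
Thus $v$ and $\mu$ are doubling, and $\langle v\rangle_{I'}\le c(|I'|/|I|)^{1/2}\langle v\rangle_I$.

Take $I=[x-1/n,x+1/n]$. The last bound gives $H_kv(x)\le c(n2^{-k})^{1/2}\langle v\rangle_I$ for $k\le k_n$. By (2.3), $\sigma_nv(x)\le c\langle v\rangle_I$. The reverse estimate holds because $|D_n|\ge n/2$ on $[-1/n,1/n]$. The polynomials $v_j=\sigma_{2^j}v$ therefore satisfy
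$$v_j\asymp v_{j-1},\qquad v_j^{-2}\le c\,\mu_{2^j},$$
uniformly in $j$ and $x$.

By (i), $\|v_j-v_{j-1}\|_{2,\mu}\le c2^{-j/2}$. Since $v_0$ is constant, Lemma 4.1(B) yields
$$\|\ln v_j-\ln v_{j-1}\|_2\le c\|(v_j-v_{j-1})/v_j\|_2\le c2^{-j/2},$$
$$\|(\ln v_j)'\|_2\le c\|v_j'\|_{2,\mu}\le c\sum_{i=1}^j2^i\|v_i-v_{i-1}\|_{2,\mu}\le c2^{j/2}.$$
As $v_j\to v$ a.e., the first line gives $\|b-\ln v_j\|_2\le c2^{-j/2}$. Finally,
$$\Big(\sum_{k\ge2^j}a_k(b)^2\Big)^{1/2}\le\|b-\ln v_j\|_2+2^{-j}\|(\ln v_j)'\|_2\le c2^{-j/2}.\qquad\square$$

**Proof of Theorem 3.1.** Since $v\ge\kappa$, we have $[w,v]\le[v,v]\le[w,v]+1$.

Assume (a). By Proposition 6.1, $\sqrt n\beta_n\to0$ weakly, and weak convergence is uniform on totally bounded sets. So the bias (6.1) is $o(n^{-1/2})$ uniformly on $\mathscr F$. Theorem 3.2 gives (b). Clearly (b) implies (c).

Assume (c). Theorem 3.2 shows that $v\in A_{3/2}$ and that $\nu_n(f)$ is tight for every $f\in\mathscr L^2_v$. Hence $\sqrt n\int fv\beta_n$ is bounded for every such $f$. The uniform boundedness principle gives $\|\beta_n\|_2=O(n^{-1/2})$, and Proposition 6.1 gives (3.1). □

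## 7. Proof of Theorem 3.4

The norm of $J_{n,X}$ as a functional on $\mathscr L^2_v$ equals $\|S_n\|_{4,\mu}^2/n$. We first show that it stays bounded.

**Lemma 7.1.** *Under the assumptions of part (A), $\sup_nn^{-1/2}\|S_n\|_{4,\mu}<\infty$ a.s.*

**Proof.** We may assume $p\le4$. Put $\gamma=3p/4-2>0$. Since $B_n(f)$ has rank at most $n$, (4.3) gives
$$\Big\|\sum_s|\phi_s|^2\Big\|_{2,\mu}=\sup_{\|f\|_v\le1}\operatorname{tr}B_n(f)\le cn .$$
A Hilbert space has type $p/2$, so by (4.5),
$$E\Big\|\sum_s(Z_s^2-1)|\phi_s|^2\Big\|_{2,\mu}^{p/2}\le c\sum_s\|\phi_s\|_{4,\mu}^p\le cn^{2-p/4}\le cn^{p/2}.$$
Symmetrisation and Khinchin's inequality now give
$$E\|S_n\|_{4,\mu}\le cE\Big\|\sum_sZ_s^2|\phi_s|^2\Big\|_{2,\mu}^{1/2}\le c\sqrt n .$$

Apply Lemma 4.1(C) to $Y_s=Z_s\phi_s$. By Lemma 4.3, $\Lambda=\|\Phi\|^2\le c\sqrt n$. Hence, for some constant $K$ and all $t\ge1$,
$$P\big(\|S_n\|_{4,\mu}>(K+t)\sqrt n\big)\le e^{-t^2\sqrt n/c}+ct^{-p}n^{-\gamma}\le ct^{-p}n^{-\gamma}.\tag{7.1}$$
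In particular, $E\|S_n\|_{4,\mu}^q\le cn^{q/2}$ for $q=8/3$.

By stationarity, $\|S_{a+j}-S_a\|_{4,\mu}$ has the law of $\|S_j\|_{4,\mu}$. Split $(0,j]$ into dyadic blocks, at most one of each length. This gives
$$\Big(E\max_{j\le m}\|S_{a+j}-S_a\|_{4,\mu}^q\Big)^{1/q}\le c\sum_{2^i\le m}(m2^{-i})^{1/q}2^{i/2}\le c\sqrt m .$$
Let $n_k=k^r$ with an integer $r>1/\gamma$. The probabilities (7.1) with $t=1$ are summable along $(n_k)$. Moreover,
$$P\Big(\max_{n_k\le n\le n_{k+1}}\|S_n-S_{n_k}\|_{4,\mu}>\sqrt{n_k}\Big)\le c\Big(\frac{n_{k+1}-n_k}{n_k}\Big)^{4/3}\le ck^{-4/3}.$$
The Borel–Cantelli lemma completes the proof. □

**Proof of part (A).** For an integer $L$, write $X=X'+X''$, where $X'$ has transfer function $C1_{\{|C|\le L\}}$. Put $w_L=w1_{\{|C|\le L\}}$.

Lemma 7.1, applied to $X'$ with the weight $1$, shows that $I_{n,X'}$ is a.s. bounded in $\mathscr L^2$. Its Fourier coefficients are sample covariances, and by the ergodic theorem they converge a.s. to those of $w_L$. Hence $I_{n,X'}\to w_L$ weakly in $\mathscr L^2$, a.s.

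The ergodic theorem also gives $\int I_{n,X''}\to\int(w-w_L)$ a.s. For bounded $f\ge0$,
$$|J_{n,X}(f)^{1/2}-J_{n,X'}(f)^{1/2}|^2\le\|f\|_\infty\int I_{n,X''}.$$
Let $n\to\infty$ and then $L\to\infty$. On a single event of probability one, $J_{n,X}(f)\to J_C(f)$ for all bounded $f$.

The bounded members of $\mathscr L^2_v$ are dense in it. By Lemma 7.1, the functionals $J_{n,X}-J_C$ are a.s. equicontinuous on $\mathscr L^2_v$. They therefore tend to zero uniformly on totally bounded sets. □

**Proof of part (B).** We use quadratic phases, in the manner of Hardy and Littlewood. Let $c_0=1$ and
$$c_j=ak^{-2}2^{-k}\cos(\pi j^2/4^k),\qquad4^k<j\le2\cdot4^k,\quad k\ge1,$$
with all other coefficients zero. Van der Corput's second derivative estimate (Zygmund, 1988, Chapter V) gives
$$\sup_x\Big|\sum_{L<j\le2L}e^{i\pi j^2/L-ijx}\Big|\le c\sqrt L$$
with an absolute constant. So $C$ is continuous, and $|C-1|\le1/2$ if $a>0$ is small.

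Let $n=2^k$ with $k$ large. There are at least $n^2/4$ integers $s$ with $9n^2/8\le-s\le11n^2/8$. For these, put $\lambda_s=-2\pi s/n^2$. Expanding $(t-s)^2$ gives
$$|\phi_s(\lambda_s)|\ge\frac a{2k^2n}\Big(\Big|\sum_{t=1}^ne^{i\pi t^2/n^2}\Big|-\Big|\sum_{t=1}^ne^{-2i\lambda_st}e^{-i\pi t^2/n^2}\Big|\Big).$$
The first sum is asymptotic to $n\int_0^1e^{i\pi u^2}du$, and this integral is not zero. The second sum is bounded, by Abel summation, because $2\lambda_s\in[\pi/2,3\pi/2]$ modulo $2\pi$. Also $\|\phi_s\|_\infty\le\|D_n\|_{4/3}\|\phi_s\|_4\le cn^{1/4}\|\phi_s\|_4$. Hence, for some $\eta>0$ and all these $s$,
$$\|\phi_s\|_4\ge\eta k^{-2}n^{-1/4}.$$

Choose $Z_1$ symmetric with variance one and $P(|Z_1|>x)\asymp x^{-8/3}(\ln x)^9$ as $x\to\infty$. Then $n^2P(|Z_1|>k^3n^{3/4})\asymp k$. So $\max_s\|Z_s\phi_s\|_4>\eta k\sqrt n$ with probability tending to one. Lévy's inequality (Ledoux and Talagrand, 1991, Proposition 2.3) states that
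$$P(\max_s\|Z_s\phi_s\|_4>y)\le2P(\|S_n\|_4>y).$$
Since $\|I_{n,X}\|_2=\|S_n\|_4^2/n$, it yields
$$\liminf_{k\to\infty}P\big(\|I_{2^k,X}\|_2>\eta^2k^2\big)\ge1/2 .$$

Let $\mathscr F$ be the union over $k\ge1$ of the sets of real trigonometric polynomials $f$ with degree at most $2^k$ and $\|f\|_2\le1/k$. This class is totally bounded in $\mathscr L^2$. We have $\|J_{2^k,X}\|_{\mathscr F}\ge\|I_{2^k,X}\|_2/k$, whereas $\|J_C\|_{\mathscr F}<\infty$. This proves (B). □
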